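# Counting Links without Finding Them: Separating the Two Paths of a Partial Correlation Network

Claude

*Autonomous unpublished manuscript*

## Abstract

In a two-path partial correlation network, one latent structure decides which series are linked and another decides how strong the links are. We determine how long a panel must be to tell many weak links from few strong ones. Let degrees be of order $d$, let link strengths lie between $\alpha b$ and $b$, and put $q=(1-\alpha)/(1+\alpha)$. When total dependence is weak or balanced across units, the minimax relative error for the number of links is exactly $2/(q^J+q^{-J})$ throughout the range $b^{-2}d^{-1/J}\ll T\ll b^{-2}d^{-1/(J+1)}$, for every $J\ge1$. In these ranges no individual link can be detected. The same law, with $d/\sqrt N$ in place of $d$, governs the degree of a single unit. If the shape of the strength distribution is known and $b^2\asymp1/d$, consistent counting has threshold $T\asymp\sqrt d$, and we derive the limiting likelihood ratio at this threshold. The lower bounds follow from a total variation comparison theorem for Gaussian panels with random concentration matrices.

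**Keywords:** Partial Correlation Network, Concentration Matrix, Mixed Membership, Sparsity, Minimax Estimation

## 1 Introduction

Random graph models have become a standard way to describe conditional dependence in large panels. Brownlees et al. (2022) let a stochastic block model generate the concentration matrix. Xu (2026) introduces a two-path model, in which mixed memberships determine where the links are and sociability determines how strong they are. The purpose of the second path is to distinguish the sparsity of dependence from its intensity. A unit that depends weakly on many others is economically different from one that depends strongly on a few.

Whether a panel can make this distinction has remained open. The estimator of Xu (2026) inverts the sample covariance matrix, and its error bound vanishes only when $T\gg N$. It also targets the expected concentration matrix, in which degree parameters and sociabilities appear only through their product. That matrix cannot separate them, despite Theorem B.1 of that paper, whose normalizations fix only averages. One could instead recover the graph and count its links. For links of strength $b$, exact recovery takes on the order of $b^{-2}\log N$ observations or more (Wang et al. 2010).

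We show that links can be counted long before any of them can be found, and we determine exactly how accurately. The panel reveals the moments of the link strengths one at a time: the $r$-th moment appears at $T\asymp b^{-2}d^{-2/r}$. Consider $b^2\asymp1/d$, where the network explains a nonvanishing share of each variance. The best attainable error then drops at $T\asymp d^{1/2},d^{2/3},d^{3/4},\dots$ and is constant in between. These thresholds do not depend on $N$, on the memberships, or on the number of groups.

The main difficulty is the lower bound. The law of the panel is a mixture over random concentration matrices, and the determinant in the Gaussian density couples all links. The two mixtures that we compare are both far from the law of independent series, so the usual second moment calculation against that law fails. We instead interpolate between the mixtures and express the derivative as the effect of adding one link at a vacant pair. For each realized network, these effects are nearly orthogonal across pairs.

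Our paper is related to three strands of the literature. First, it contributes to inference on Gaussian graphical models. Graph recovery (Wang et al. 2010, Misra et al. 2020), tests of combinatorial properties (Neykov et al. 2019) and the link-proportion estimator of Das & Dickhaus (2026) rely on evidence about individual links. Such evidence vanishes when $Tb^2\to0$. To our knowledge, the sample complexity of counting links in this regime was not known.

Second, we borrow from functional estimation. The duality between polynomial approximation and moment matching is due to Lepski et al. (1999) and Cai & Low (2011). Raskhodnikova et al. (2009) use moment matching, and Wu & Yang (2019) use Chebyshev polynomials, for the problem of counting unseen species. Cai & Jin (2010) and Carpentier & Verzelen (2019) estimate sparsity in the Gaussian sequence model. These lower bounds rest on a product structure that a panel lacks.

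Finally, our statistics follow the use of unbiased polynomial estimators for covariance functionals in Fan et al. (2015) and Kong & Valiant (2017).

Section 2 presents the model, the algorithm, the theory and a discussion. Section 3 applies the results to benchmark networks, and Section 4 concludes. All proofs are in Appendix A.

## 2 Methodology

### 2.1 The Two-Path Partial Correlation Network

We condition on the memberships $\pi_i$, the degree parameters $\theta_i$, the connectivity matrix $B$ and the sociabilities $\varphi_i$.

**Definition 1.** *Let $W=(w_{ij})$ be symmetric with zero diagonal. Independently for $i<j$,*
$$w_{ij}=A_{ij}\xi_{ij},\qquad A_{ij}\sim \mathrm{Bernoulli}(p_{ij}),\qquad p_{ij}=\theta_i\theta_j\pi_i^\top B\pi_j .$$
*The strength $\xi_{ij}\in(-1,1)\setminus\{0\}$ is independent of $A_{ij}$. Its law may depend on the pair in any way, in particular through $(\varphi_i,\varphi_j)$. The concentration matrix is*
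$$\Lambda_{ij}=-\frac{w_{ij}}{1-w_{ij}^2}\quad(i\ne j),\qquad \Lambda_{ii}=1+\sum_j\frac{w_{ij}^2}{1-w_{ij}^2}.\tag{1}$$
*Let $\Sigma=\Lambda^{-1}$ if $\Lambda\succ0$, and $\Sigma=I$ otherwise. Given $W$, the vectors $y_1,\dots,y_T$ are independent $\mathcal N(0,\Sigma)$. We observe $Y_{it}=\sigma_iy_{it}$, where the scales $\sigma_i>0$ are arbitrary.*

The number of groups is unrestricted, so any array $(p_{ij})$ can arise. Xu (2026) does not impose a diagonal that makes $\Lambda$ positive definite, so a choice is required. Ours is the weighted Bethe Hessian (Watanabe & Fukumizu 2009, Saade et al. 2014). On a forest it gives every $y_{it}$ unit variance and every link the correlation $w_{ij}$.

All quantities may depend on $N\to\infty$. We write $x\ll y$ when $x/y\to0$.

**Assumption 1.** *There are $d$ and $b$ with $\log N\ll d\ll N$ and $db^2\le1/100$ such that $p_{ij}\le p:=d/N$ and $|\xi_{ij}|\le b$. Moreover, either (i) $\lambda_{\max}(\mathbb EW)\le pb$, or (ii) $db\le1/10$.*

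Case (i) covers strengths with mean zero. It also covers the rescaled Beta specification of Xu (2026). There $\mathbb Ew_{ij}=-bp_{ij}\varphi_i\varphi_j$, and (i) holds when $0\le\varphi_i\le1$, $B\succeq0$ and $\theta_i^2\pi_i^\top B\pi_i\le p$. Case (ii) allows arbitrary signs.

Let $v_i=\sum_j\mathbb Ew_{ij}^2$ be the total dependence of unit $i$. Some results use the following condition.

**Assumption 2.** $\max_iv_i-\min_iv_i\to0$.

This holds automatically if $db^2\to0$. Otherwise it says that units have equal total dependence, which they may divide differently between the number and the strength of their links.

Let $U$ be a given set of $n$ units. We want to estimate its average degree, and we do so through the moments of its link strengths:
$$\deg(U)=\frac1n\sum_{i\in U}\sum_{j\ne i}A_{ij},\qquad M_r=\frac1n\sum_{i\in U}\sum_{j\neq i}w_{ij}^r .$$
The case $n=N$ counts all links, and $n=1$ gives the degree of one unit. Define
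$$d_n=d\sqrt{n/N},\qquad T_J=b^{-2}d_n^{-1/J},\qquad \mu=\max_i\sum_j(\mathbb Ew_{ij})^2 .$$
We assume throughout that $d_n\to\infty$.

### 2.2 Algorithm

Let $S_r$ be the elementary symmetric polynomial of degree $r$ and let $\mathrm{Ch}_J$ be the Chebyshev polynomial of degree $J$. For $\alpha\in(0,1)$ put $q=(1-\alpha)/(1+\alpha)$ and
$$\varepsilon_J=\frac{2}{q^J+q^{-J}},\qquad P_J(x)=1-\varepsilon_J\,\mathrm{Ch}_J\Big(\frac{1+\alpha^2-2x}{1-\alpha^2}\Big).$$
Since $(1+\alpha^2)/(1-\alpha^2)=(q+q^{-1})/2$, we have $P_J(0)=0$. Also $|P_J-1|\le\varepsilon_J$ on $[\alpha^2,1]$. Write $P_J(x)=\sum_{k=1}^Jc_kx^k$.

**Algorithm 1 (LinkCount).**

*Input:* the panel, the set $U$, the order $J$ and the strength range $[\alpha b,b]$.

1. Put $T'=\lfloor T/2\rfloor$ and $\hat\sigma_i^2=\frac1{T'}\sum_{t\le T'}Y_{it}^2$. Set $X_{it}=Y_{i,T'+t}/\hat\sigma_i$ for $t\le T'$.
2. For $2\le r\le2J$, compute
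$$\hat R_r=\frac1n\binom{T'}{r}^{-1}\sum_{i\in U}\sum_{j\ne i}S_r(X_{i1}X_{j1},\dots,X_{iT'}X_{jT'}).$$
3. Set $\hat M_2=\hat R_2/(1+|\hat R_2|)$, and $\hat M_r=\hat R_r$ for $r\ge3$.

*Output:* $\widehat{\deg}=\sum_{k=1}^Jc_kb^{-2k}\hat M_{2k}$.

The algorithm inverts no matrix and takes $O(nNTJ)$ operations.

### 2.3 Theory

#### 2.3.1 Identification in Population

Marginal correlations mix direct links with indirect paths. The following lemma shows that indirect paths are negligible in power sums of order three or more, and contribute an explicit factor at order two. Let $\rho_{ij}$ be the correlations of $\Sigma$, and write $\mathbb E[X;\mathcal G]=\mathbb E(X1_{\mathcal G})$.

**Lemma 1.** *Under Assumption 1, for large $N$ there is an event $\mathcal G$, determined by $W$ and of probability at least $1-N^{-10}$, on which $\Lambda\succeq I/2$ and all $\Sigma_{ii}\ge1/2$. Uniformly in $i$:*

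1. *$\mathbb E[(\Sigma_{ii}-1)^2;\mathcal G]\le C(N^{-1}+\mu^2)$.*
2. *For fixed $r\ge3$, $\mathbb E[\sum_{j\ne i}|\Sigma_{ij}^r-w_{ij}^r|;\mathcal G]=o(db^r)$.*
3. *If Assumption 2 also holds, $\mathbb E[\,|\sum_{j\ne i}\Sigma_{ij}^2-v_i/(1-v_1)|;\mathcal G]=o(db^2)$.*
4. *For fixed $r\ge2$, $\mathbb E[\sum_{j\ne i}|\Sigma_{ij}|^r;\mathcal G]\le Cdb^r$ and $\mathbb E[\sum_{j\ne i}|\rho_{ij}^r-\Sigma_{ij}^r|;\mathcal G]=o(db^r)$.*

#### 2.3.2 Bounding the Deviation

**Theorem 1.** *Fix $r\ge2$. Let Assumption 1 hold, and also Assumption 2 if $r=2$. If $T\gg b^{-2}d_n^{-2/r}$, then $\hat M_r=M_r+o_p(db^r)$.*

#### 2.3.3 Bounding the Information

Consider two models that satisfy Assumption 1 with the same $d$, $b$ and scales. Let $\mathbb P_0,\mathbb P_1$ be the laws of the panel, with the network integrated out. Let $\mu$ be the larger of its two values, and put
$$\delta_{ij,r}=\mathbb E_1w_{ij}^r-\mathbb E_0w_{ij}^r.$$

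**Theorem 2.** *There is an absolute constant $C$ such that, for large $N$ and every $T$,*
$$\mathrm{TV}(\mathbb P_0,\mathbb P_1)^2\le(1+N\mu^2)\sum_{i<j}\sum_{r\ge1}C^r\Big(1+\frac Tr\Big)^r\delta_{ij,r}^2+N^{-10}.$$
*In particular, suppose that $N\mu^2=O(1)$, that the models differ only on pairs meeting $U$, and that all moments of order below a fixed $r$ agree. Then $\mathrm{TV}(\mathbb P_0,\mathbb P_1)\to0$ whenever $T\ll b^{-2}d_n^{-2/r}$.*

The condition $N\mu^2=O(1)$ holds if the strengths have mean zero or if $d\le\sqrt N$. Theorem 2 shows that, below the threshold of Theorem 1, no procedure can detect a change that preserves the lower moments. At the threshold we obtain the exact limit.

**Theorem 3.** *Let $\sigma_i=1$ and $N\mu^2=O(1)$, and suppose that all moments of order below a fixed $r\ge3$ agree. Suppose that $T=O(b^{-2}d^{-2/r})$ and*
$$\frac{T^r}{r!}\sum_{i<j}\delta_{ij,r}^2\to\Delta^2\in(0,\infty).$$
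*Define*
$$Z=\sum_{i<j}\delta_{ij,r}\Big\{S_r(y_{i1}y_{j1},\dots,y_{iT}y_{jT})-\binom Tr\mathbb E_0w_{ij}^r\Big\}.$$
*Then, under $\mathbb P_0$,*
$$\log\frac{d\mathbb P_1}{d\mathbb P_0}=Z-\frac{\Delta^2}2+o_p(1),\qquad Z\Rightarrow\mathcal N(0,\Delta^2).$$
*Hence $\mathrm{TV}(\mathbb P_0,\mathbb P_1)\to2\Phi(\Delta/2)-1$, where $\Phi$ is the standard normal distribution function.*

A weighted version of the statistic in Algorithm 1 is therefore asymptotically most powerful.

#### 2.3.4 The Minimax Error

Fix $\alpha\in(0,1)$. Call a sequence of models *admissible* if it satisfies Assumption 1, $\alpha b\le|\xi_{ij}|\le b$, and $\liminf\mathbb E\deg(U)/d>0$. The following theorem is our main result.

**Theorem 4.** *Fix $J\ge1$.*

1. *Let $T\gg T_J$. For every admissible sequence satisfying Assumption 2, the output of Algorithm 1 obeys*
$$\big|\widehat{\deg}/\deg(U)-1\big|\le\varepsilon_J+o_p(1).$$
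2. *Let $T\ll T_{J+1}$, and let $(p_{ij})$ be the link probabilities of any admissible sequence. There are two admissible sequences such that, for every $\varepsilon<\varepsilon_J$ and every estimator $\widetilde{\deg}$,*
$$\sum_{k=0}^1\mathbb P_k\Big(\big|\widetilde{\deg}/\deg(U)-1\big|>\varepsilon\Big)\ge1-o(1).$$
*The first has link probabilities $p_{ij}$. In the second, those of pairs meeting $U$ are multiplied by $(1-\varepsilon_J)/(1+\varepsilon_J)$. Both satisfy Assumption 2 if $(p_{ij})$ has equal row sums or if $db^2\to0$.*

*Thus, over admissible models satisfying Assumption 2, the minimax relative error is exactly $\varepsilon_J$ when $T_J\ll T\ll T_{J+1}$.*

For $n=N$ the second model rescales $B$, and for $n=1$ it rescales one $\theta_i$. In both cases the lower bound holds even if the memberships and the scales are known.

**Corollary 1.**

1. *Over all admissible models, without Assumption 2, $\deg(U)$ can be estimated with vanishing relative error if and only if $\liminf\log(Tb^2)/\log d_n\ge0$.*
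2. *Let Assumptions 1 and 2 hold with $\liminf\mathbb EM_2/(db^2)>0$. Suppose that the kurtosis $\deg(U)M_4/M_2^2$ of the link strengths converges in probability to a known constant $\kappa$. Then $\kappa\hat M_2^2/\hat M_4$ has vanishing relative error if $T\gg T_2$. If $T\ll T_2$, no estimator does, even when all links meeting $U$ are known to have a common absolute strength.*

The estimator in part 2 uses neither $b$ nor a lower bound on the strengths.

### 2.4 Discussion

Corollary 1 measures the value of a parametric second path. With a known shape, the two paths separate at $T\asymp b^{-2}d_n^{-1/2}$. Without one, they separate only at $T=b^{-2}d_n^{-o(1)}$.

The second conclusion does not depend on mixed signs. Let $n=N$ and $d\le\sqrt N$. Take equal link probabilities and negative strengths, and apply the construction in the proof of Theorem 4 to $|w_{ij}|/b$ in place of $w_{ij}^2/b^2$. This matches any prescribed number of moments while keeping all entries of $\Lambda$ nonnegative, as in Xu (2026).

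The results have several limitations. The panel is Gaussian and serially independent, and links are independent given the latent variables. The exact constant in Theorem 4 uses Assumption 2. The proofs are specific to the diagonal in (1), and with another diagonal and known scales the variances may themselves carry information about degrees. We have not optimized the numerical constants in Assumption 1, and we do not study finite-sample performance.

## 3 Application

Suppose that $b^2\asymp1/d$ and that strengths are known within a factor of two, so that $\alpha=1/2$. Table 1 evaluates Theorem 4. For comparison, detecting a given link requires $T\gtrsim d$.

**Table 1: Sample sizes and minimax errors.** The third column requires $d\gg\sqrt N$.

| $J$ | $T_J$, all links | $T_J$, one unit | $\varepsilon_J$ |
|---|---|---|---|
| 1 | $1$ | $N^{1/2}$ | 0.600 |
| 2 | $d^{1/2}$ | $N^{1/4}d^{1/2}$ | 0.220 |
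| 3 | $d^{2/3}$ | $N^{1/6}d^{2/3}$ | 0.074 |
| 4 | $d^{3/4}$ | $N^{1/8}d^{3/4}$ | 0.025 |

Next consider two homogeneous networks with degrees $d'$ and $d''$ of the same order and the same small total dependence $v$. Their strengths are $\pm\sqrt{v/d'}$ and $\pm\sqrt{v/d''}$, with fair signs. Theorem 3 applies with $r=4$. The best test of level $\gamma$ between them has limiting power $\Phi(\Delta+\Phi^{-1}(\gamma))$, where
$$\Delta=\lim\frac{v^2T^2}{\sqrt{48}}\Big|\frac1{d'}-\frac1{d''}\Big|.$$

## 4 Conclusion

Sparsity and intensity can be separated in panels that are too short to reveal any individual link. Such panels disclose the moments of the link strengths in succession, and Chebyshev approximation converts the available moments into a link count with the exact minimax error.

## Appendix A. Proofs

Throughout, $N$ is large and $C$ depends at most on a fixed moment order. We write $|\cdot|$, $\|\cdot\|_r$ and $\|\cdot\|$ for the Euclidean, $\ell^r$ and operator norms. Assumption 1 gives
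$$b^2\log N\to0,\qquad pb^2\le1/N,\qquad\mu\le pdb^2\le p\to0.$$
Remainders that do not involve Assumption 2 are uniform over models with given $(N,d,b)$.

### A.1 Removing one unit

Let $\tilde W_{ij}=w_{ij}/(1-w_{ij}^2)$. For a set $V$ of units, build $\Lambda_V$ by (1) from the links inside $V$. Let $\mathcal G_V$ be the event that $\|(\tilde W-\mathbb EW)_{VV}\|\le2/5$ and that every unit of $V$ has at most $2d$ links inside $V$. If $V'\subset V$, then $\mathcal G_V\subset\mathcal G_{V'}$. On $\mathcal G_V$,
$$\Lambda_V\succeq\tfrac35I-(\mathbb EW)_{VV}\succeq\tfrac12I,\qquad(\Lambda_V)_{ii}\le2.\tag{A1}$$
Hence $\Sigma_V=\Lambda_V^{-1}$ satisfies $\|\Sigma_V\|\le2$, $\|\Sigma_V-I\|\le1$ and $(\Sigma_V)_{ii}\ge1/2$.

Let $\mathcal G$ be this event for the set of all units. We use the following bound of Bandeira & van Handel (2016, Corollary 3.12 and Remark 3.13). If a symmetric $N\times N$ matrix $X$ has independent centered entries bounded by $L$, and its row sums of variances are at most $s^2$, then
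$$\mathbb P(\|X\|>3s+x)\le Ne^{-cx^2/L^2}.$$
Apply this to $\tilde W-\mathbb E\tilde W$, for which $3s\le0.31$ and $L\le3b$, with $x=0.05$. Also $\|\mathbb E\tilde W-\mathbb EW\|\le2db^3\to0$. Together with Chernoff's bound for the degrees, this gives $\mathbb P(\mathcal G^c)\le N^{-10}$.

Fix $i\in V$ and put $V'=V\setminus\{i\}$. In this subsection write
$$\Sigma=\Sigma_V,\quad\Sigma'=\Sigma_{V'},\quad Q=\Sigma'-I,\quad a_j=\Sigma_{jj}-1,\quad a_j'=Q_{jj},$$
$$w=(w_{ij})_{j\in V'},\quad u=\mathbb Ew,\quad\bar w=w-u,\quad D=\mathrm{diag}(w_j^2).$$
The vector $w$ is independent of $\Sigma'$ and $\mathcal G_{V'}$. On $\mathcal G_V$ we have $|w|^2\le2db^2$.

**Lemma A.1.** *On $\mathcal G_V$, with $z=(I+QD)^{-1}Qw$ and some $\eta$ satisfying $|\eta|\le4b^2|w|$,*
$$a_i=\Sigma_{ii}\,w^\top z,\qquad(\Sigma_{ij})_{j\in V'}=\Sigma_{ii}(\Sigma'w+\eta),\qquad|a_j-a_j'|\le8b^2+2\Sigma_{ij}^2 .$$

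*Proof.* Put $\tilde D=D(I-D)^{-1}$ and $\tilde w=(I-D)^{-1}w$. The matrix $\Lambda_V$ has diagonal blocks $1+\mathrm{tr}\,\tilde D$ and $\Lambda_{V'}+\tilde D$, and off-diagonal block $-\tilde w$.

Let $x=w+(I-D)z$. Since $z=Q(w-Dz)$, we have $x=\Sigma'(w-Dz)$. Also $\tilde w-\tilde Dx=w-Dz$. Therefore $(\Lambda_{V'}+\tilde D)x=\tilde w$. Block inversion gives $(\Sigma_{ij})_j=\Sigma_{ii}x$ and
$$1/\Sigma_{ii}=1+\mathrm{tr}\,\tilde D-\tilde w^\top x=1-w^\top z.$$
Take $\eta=-\Sigma'Dz$ and note that $|z|\le2|w|$. The last claim follows from $\Sigma_{jj}=[(\Lambda_{V'}+\tilde D)^{-1}]_{jj}+\Sigma_{ij}^2/\Sigma_{ii}$ and $\|(\Lambda_{V'}+\tilde D)^{-1}-\Sigma'\|\le4\|\tilde D\|$. □

**Proof of Lemma 1.**

*Part 1.* Let $a_*^2=\max_{V,i}\mathbb E[a_i^2;\mathcal G_V]$. Let $Q^\circ$ be the off-diagonal part of $Q$, so that $\|Q^\circ\|\le2$. We have $w^\top z=w^\top Qw-(Qw)^\top Dz$ and
$$D^{1/2}z=(I+D^{1/2}QD^{1/2})^{-1}D^{1/2}Qw.$$
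Hence $|(Qw)^\top Dz|\le2\sum_jw_j^2(Qw)_j^2$, and
$$|w^\top z|\le2\sum_jw_j^2|a_j'|+|w^\top Q^\circ w|+4\sum_jw_j^2(Q^\circ w)_j^2 .$$
We bound the three expressions in mean square on $\mathcal G_V$.

- The square of $\sum_jw_j^2|a_j'|$ is at most $2db^2\sum_jw_j^2a_j'^2$. By independence, its expectation is at most $2(db^2)^2a_*^2$.
- Given $\Sigma'$, the form $w^\top Q^\circ w$ has mean at most $2\mu$ in absolute value. Its variance is at most $4pb^2|Q^\circ u|^2+2(pb^2)^2\|Q^\circ\|_F^2\le C/N$.
- The last sum is at most $4b^2|w|^2\le1$. Since $(Q^\circ w)_j$ does not involve $w_j$, its expectation is at most $4pb^2\,\mathbb E|w|^2\le1/N$.

Since $|a_i|\le2|w^\top z|$, we obtain $a_*\le a_*/2+C(N^{-1/2}+\mu)$. This proves part 1 and shows that $a_*\to0$.

*Part 2.* Let $\beta=\max_{V,i}\mathbb E[\sum_{j\in V'}|\Sigma_{ij}-w_{ij}|^r;\mathcal G_V]$. By Hölder's inequality it suffices to prove
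$$\beta=o(db^r).\tag{A2}$$
By Lemma A.1,
$$(\Sigma_{ij}-w_{ij})_j=a_iw+\Sigma_{ii}(\eta-u+Q\bar w+\Sigma'u).$$
The first three terms contribute $o(db^r)$, because $|a_i|\le1$, $a_*\to0$, $\|w\|_r^r\le2db^r$, $|\eta|\le b^2$ and $\|u\|_r^r\le N(pb)^r$.

For a fixed vector $\gamma$, Rosenthal's inequality gives
$$\mathbb E|\gamma^\top\bar w|^r\le C\{(pb^2|\gamma|^2)^{r/2}+pb^r\|\gamma\|_r^r\}.\tag{A3}$$
Applied to the rows of $Q$, it yields
$$\mathbb E[\|Q\bar w\|_r^r;\mathcal G_{V'}]\le Cdb^r\{p^{r/2-1}+a_*^2+db^r+\beta\}=o(db^r)+o(1)\beta,$$
where we used $r\ge3$.

It remains to show that $\mathbb E[|(\Sigma'u)_j|^r;\mathcal G_{V'}]=o(pb^r)$ for each $j$. Remove $j$ from $V'$ to obtain $V''$. Let $\Sigma''=\Sigma_{V''}$, and let $w^*$ be the links from $j$ to $V''$, with mean $u^*$. Restrict $u$ to $V''$ where needed. By Lemma A.1 and $|u|\le\sqrt p$,
$$|(\Sigma'u)_j|\le2\big\{pb+4b^2\sqrt p+|(w^*-u^*)^\top\Sigma''u|+|u^{*\top}\Sigma''u|\big\}.$$
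By (A3), the third term has $r$-th moment at most $Cpb^r|u|^r=o(pb^r)$.

The fourth term is at most $pb$. In case (ii) of Assumption 1, it is bounded by $2\mu\le2pdb^2\le pb$. In case (i), the matrix $H=pbI-\mathbb EW$ is positive semidefinite, and $\Lambda_{V''}\succeq H_{V''V''}$ by (A1). Therefore
$$\begin{pmatrix}pb&-u^\top\\-u&\Lambda_{V''}\end{pmatrix}\succeq0,$$
which gives $u^\top\Sigma''u\le pb$. The same holds for $u^*$, and Cauchy–Schwarz applies.

Thus $\beta\le o(db^r)+o(1)\beta$, which proves (A2).

*Part 3.* Let $f_i=\sum_{j\in V'}\Sigma_{ij}^2$, and let $f_j'$ be its analogue for $\Sigma'$. Lemma A.1 gives $f_i\le Cdb^2$ on $\mathcal G_V$. Since $|\Sigma'u+\eta|=o(b\sqrt d)$ and $a_*\to0$, it also gives
$$\mathbb E\big[\,\big|f_i-|\Sigma'\bar w|^2\big|;\mathcal G_V\big]=o(db^2).$$
Given $\Sigma'$, the form $|\Sigma'\bar w|^2$ has mean $\sum_j\mathrm{Var}(w_j)\{(1+a_j')^2+f_j'\}$. Its variance is at most $C(db^4+Np^2b^4)=o(d^2b^4)$. Hence
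$$\mathbb E\Big[\Big|f_i-\sum_{j\in V'}\mathbb E(w_{ij}^2)(1+f_j')\Big|;\mathcal G_V\Big]=o(db^2).\tag{A4}$$
Put $f^*=v_1/(1-v_1)$, so that $f^*=v_1(1+f^*)$. Define
$$m_k=\limsup_N\max_{|V|\ge N-k,\ i\in V}\mathbb E[|f_i-f^*|;\mathcal G_V].$$
Removing $k$ units changes $v_i$ by at most $k/N$. So (A4) and Assumption 2 give $m_k\le m_{k+1}/100$. The $m_k$ are uniformly bounded, so they all vanish. Replacing $f_j'$ by $f^*$ in (A4) proves part 3.

*Part 4.* We have $|\rho_{ij}^r-\Sigma_{ij}^r|\le C|\Sigma_{ij}|^r(|a_i|+|a_j|)$. For $r\ge3$,
$$|\Sigma_{ij}|^r\le(2b)^{r-2}\Sigma_{ij}^2+2^r|\Sigma_{ij}-w_{ij}|^r.$$
In view of (A2), $f_i\le Cdb^2$ and $a_*\to0$, it remains only to show that $\mathbb E[\sum_{j\ne i}\Sigma_{ij}^2|a_j|;\mathcal G]=o(db^2)$.

By Lemma A.1 and (A2) with $r=4$, replacing $a_j$ by $a_j'$ costs $O(db^4)$. We may then replace $\Sigma_{ij}^2$ by $C(\Sigma'\bar w)_j^2$ at a cost of $o(db^2)$. Given $\Sigma'$, the mean of $(\Sigma'\bar w)_j^2$ is at most $4pb^2$. The remaining expectation is thus at most $Cdb^2a_*$. □

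### A.2 The upper bound

**Lemma A.2.** *Let $y_1,\dots,y_T$ be independent $\mathcal N(0,R)$ with $\|R\|\le4$ and $T\ge2r$. For $e=\{i,j\}$ put $x_{et}=y_{it}y_{jt}-R_e$. For any coefficients $\gamma_e$,*
$$\binom Tr^{-1}\sum_e\gamma_eS_r\big((y_{it}y_{jt})_t\big)=\sum_e\gamma_eR_e^r+\sum_{\ell=1}^rH_\ell,$$
*where*
$$H_\ell=\binom r\ell\binom T\ell^{-1}\sum_e\gamma_eR_e^{r-\ell}S_\ell\big((x_{et})_t\big),\qquad\mathbb EH_\ell^2\le CT^{-\ell}\sum_e\gamma_e^2R_e^{2(r-\ell)} .$$

*Proof.* The identity follows by expanding the products. Let $\Gamma$ be the covariance matrix of $(x_{e1})_e$. For symmetric $G$ we have $\mathrm{Var}(y_1^\top Gy_1)\le2\|R\|^2\|G\|_F^2$, so $\|\Gamma\|\le C$. The operator norm is submultiplicative under entrywise products, so the $\ell$-th entrywise power of $\Gamma$ also has bounded norm. Products over different sets of dates are uncorrelated, and products over the same $\ell$ dates have covariance $\Gamma_{ef}^\ell$. The bound follows. □

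**Proof of Theorem 1.** The hypothesis gives $T\gg1/(db^2)$, so $T\to\infty$. Condition on $W\in\mathcal G$. Then $X_{it}=g_iy_{i,T'+t}/\sqrt{\Sigma_{ii}}$, where the $g_i$ are independent of the second half of the sample and $g_i^{-2}\sim\chi^2_{T'}/T'$. By Cauchy–Schwarz, $\mathbb E|(g_ig_j)^r-1|^2\to0$ uniformly in $i,j$.

Apply Lemma A.2 given the $g_i$, with $R=(\rho_{ij})$. By Lemma 1(4), the leading term is
$$\frac1n\sum_{i\in U}\sum_{j\ne i}\Sigma_{ij}^r+o_p(db^r).$$
The mean square of the other terms on $\mathcal G$, divided by $(db^r)^2$, is at most
$$\frac{C}{d_n^2(Tb^2)^r}+\sum_{\ell=1}^{r-1}\frac{C}{nd\,(Tb^2)^\ell}.$$
This tends to zero, because $nd\ge d_n^2$ and $(Tb^2)^{-\ell}\le1+(Tb^2)^{-r}$.

For $r\ge3$, Lemma 1(2) finishes the proof. For $r=2$, let $\bar v=n^{-1}\sum_{i\in U}v_i=v_1+o(1)$. Lemma 1(3) gives $\hat R_2=\bar v/(1-v_1)+o_p(db^2)$, so $\hat M_2=\bar v+o_p(db^2)$. Chebyshev's inequality gives $M_2=\bar v+o_p(db^2)$. □

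### A.3 The information bounds

**Proof of Theorem 2.** We may take $\sigma_i=1$.

*Step 1: interpolation.* Let $\lambda_e^0,\lambda_e^1$ be the two laws of $w_e$. Put $\nu_e=\lambda_e^1-\lambda_e^0$ and $\lambda_e^s=\lambda_e^0+s\nu_e$ for $s\in[0,1]$. Each interpolated model satisfies Assumption 1, with no larger $\mu$.

Let $f_W$ be the density of the panel given $W$, and let $f_s=\mathbb E_sf_W$. Write $W^{e,\tau}$ for $W$ with entry $e$ set to $\tau$. We differentiate the product measure, as in Russo's (1981) formula. Since $f_{W^{e,\tau}}$ does not depend on $w_e$, we may insert the weight
$$k_e=1\{w_e=0\}/\lambda_e^s(\{0\})\le2,$$
which has mean one. This gives
$$\partial_sf_s=\mathbb E_s[f_Wg_W],\qquad g_W=\sum_ek_e\int\frac{f_{W^{e,\tau}}}{f_W}\,\nu_e(d\tau).\tag{A5}$$
The contribution of $\mathcal G^c$ has $L^1$ norm at most $2N^2\cdot N^{-10}$. Therefore
$$2\,\mathrm{TV}(\mathbb P_0,\mathbb P_1)\le\sup_s\mathbb E_s\big[\|g_W\|_{L^2(f_W)};\mathcal G\big]+2N^{-8}.\tag{A6}$$

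*Step 2: adding one link.* Fix $W\in\mathcal G$ and a pair $e=\{i,j\}$ with $w_e=0$. Put $a_i=\Sigma_{ii}-1$, $c=\Sigma_{ij}$ and $O=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$. Setting $w_e=\tau$ adds $(I+\tau O)^{-1}-I$ to the $e$-block of $\Lambda$. For $|\tau|\le b$ the result is positive definite. By Woodbury's identity, the new covariance matrix is $\Sigma+\Sigma_{\cdot e}G_\tau\Sigma_{e\cdot}$, where
$$G_\tau=\tau O\{I-\tau(\Sigma_{ee}-I)O\}^{-1}=\frac{\tau}{(1-\tau c)^2-\tau^2a_ia_j}\begin{pmatrix}\tau a_j&1-\tau c\\1-\tau c&\tau a_i\end{pmatrix}.$$
This matrix is analytic in $\tau$. For complex $|\tau|\le1/10$,
$$\|G_\tau\|\le\tfrac{10}9|\tau|,\qquad\|G_\tau-\tau O\|\le2|\tau|^2,\qquad|(G_\tau)_{ii}|\le2|\tau|^2|a_j|.\tag{A7}$$

*Step 3: passing to an orthogonal basis.* For $g\in L^2(f_W)$ and $x\in\mathbb R^{N\times T}$, define the transform of Bargmann (1961),
$$F(x)=\int g(y+x)f_W(y)\,dy.$$
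Write $F=\sum_m\langle F_m,x^{\otimes m}\rangle$ with symmetric tensors $F_m$. The Hermite expansion and $\Sigma\preceq2I$ give
$$\|g\|_{L^2(f_W)}^2=\sum_mm!\,\langle F_m,(\Sigma\otimes I_T)^{\otimes m}F_m\rangle\le\sum_mm!\,2^m|F_m|^2=:\|F\|_*^2 .$$
Equivalently, $\|F\|_*^2=\mathbb E|F(\zeta)|^2$, where $\zeta$ has independent circular complex normal entries of variance 2. Distinct monomials are orthogonal in this norm, which does not depend on $W$.

Let $x_i\in\mathbb R^T$ be the $i$-th row of $x$. By the formula for the Gaussian moment generating function, the transform of $f_{W^{e,\tau}}/f_W$ is
$$\Psi_{e,\tau}(x)=\exp\Big\{\tfrac12\sum_t(x_{it},x_{jt})\,G_\tau\,(x_{it},x_{jt})^\top\Big\}.$$
It involves only $x_i$ and $x_j$. For a complex symmetric $G$ with $\|G\|<1/2$, a function of this form has squared norm
$$\det(I-4G\bar G)^{-T/2}.\tag{A8}$$
Indeed, Takagi's factorization reduces this to the scalar case, which is a binomial series.

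By (A7) and (A8), for $|\tau|\le1/10$,
$$\|\Psi_{e,\tau}\|_*\le e^{3T|\tau|^2},\qquad\big\|\Psi_{e,\tau}|_{x_j=0}-1\big\|_*\le C|\tau||a_j|e^{3T|\tau|^2}.\tag{A9}$$
The first bound also shows that adding one link produces a $\chi^2$ divergence of at most $e^{6Tb^2}-1$. So no single link is detectable when $Tb^2\to0$.

Expand $\Psi_{e,\tau}=1+\sum_{r\ge1}\tau^r\psi_{e,r}$. Each $\psi_{e,r}$ vanishes at $x=0$. Split it as $\psi^\circ_{e,r}+\psi^i_{e,r}+\psi^j_{e,r}$, according to whether a monomial involves both rows, only $x_i$, or only $x_j$. Apply Cauchy's formula on the circle of radius $\tau_r=\frac1{10}\min(1,\sqrt{r/T})$. With $L_r=\{C(1+T/r)\}^{r/2}$, (A9) gives
$$\|\psi_{e,r}^\circ\|_*\le L_r,\qquad\|\psi_{e,r}^i\|_*\le\tau_r|a_j|L_r.\tag{A10}$$

*Step 4: summing over pairs.* Since $\nu_e$ has total mass zero, the transform of $g_W$ is $\sum_ek_e\sum_{r\ge1}\delta_{e,r}\psi_{e,r}$. The two-row parts of different pairs are orthogonal. The one-row parts are orthogonal across rows, and within a row we apply Cauchy–Schwarz to at most $N$ terms. Hence
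$$\|g_W\|^2_{L^2(f_W)}\le4\sum_{e=\{i,j\}}\big(1+Na_i^2+Na_j^2\big)\Big(\sum_r|\delta_{e,r}|L_r\Big)^2.$$
Take expectations using Lemma 1(1), and use $(\sum_rz_r)^2\le\sum_r2^rz_r^2$. With (A6), this proves the inequality.

For the last claim, $|\delta_{e,m}|\le2pb^m$ and at most $nN$ pairs meet $U$. Since $Tb^2\to0$, the sum is at most $Cd_n^2(Tb^2)^r$, which tends to zero. □

**Proof of Theorem 3.** We keep the notation above and put $h_e=\delta_{e,r}$. Since $|h_e|\le2pb^r$ and $\Delta>0$, we have $T\asymp b^{-2}d^{-2/r}$. Therefore
$$T\to\infty,\qquad Tb^2\to0,\qquad T^{r/2}|h_e|\le C/N.$$
All estimates below are uniform in $s$. Define
$$g_W^*=\sum_eh_eS_r\big((y_{it}y_{jt}-\Sigma_{ij})_t\big).$$
Its transform is $\sum_eh_eS_r((x_{it}x_{jt})_t)$.

*Step 1: $\mathbb E_s[\|g_W-g_W^*\|^2_{L^2(f_W)};\mathcal G]\to0$.* By Step 4 above, the orders greater than $r$ contribute $O(Tb^2)$. By (A10), the one-row parts of order $r$ contribute $O(\tau_r^2)=O(1/T)$.

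For the two-row parts, let $|\tau|=\tau_r$ and replace $G_\tau$ by $\tau O+\omega(G_\tau-\tau O)$ in $\Psi_{e,\tau}$. By (A7) and (A8), the result has bounded norm for complex $|\omega|\le1/\tau_r$. Schwarz's lemma then gives $\|\Psi_{e,\tau}-e^{\tau x_i^\top x_j}\|_*\le C\tau_r$. By Cauchy's formula,
$$\|\psi^\circ_{e,r}-(x_i^\top x_j)^r/r!\|_*\le CT^{(r-1)/2}.$$
The same bound holds for $(x_i^\top x_j)^r/r!-S_r((x_{it}x_{jt})_t)$, which consists of $O(T^{r-1})$ monomials of bounded norm. Finally, $\mathbb E_s(k_e-1)^2\le2p$. By orthogonality across pairs, the two-row errors total $O(1/T+p)$.

*Step 2: $\mathbb E_s[|Z-g_W^*-s\Delta^2|;\mathcal G]\to0$.* Apply Lemma A.2 with $R=\Sigma$ and $\gamma_e=\binom Trh_e$. Then $H_r=g_W^*$. By Lemma 1(4), each $H_\ell$ with $\ell<r$ has mean square $O(p(Tb^2)^{r-\ell})$ on $\mathcal G$. What remains of $Z$ is
$$\binom Tr\sum_eh_e(\Sigma_e^r-\mathbb E_0w_e^r).$$
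By Lemma 1(2), replacing $\Sigma_e$ by $w_e$ costs $o(T^{r/2}db^r)=o(1)$. The resulting sum has mean $s\Delta^2+o(1)$ and variance $O(p(Tb^2)^r)$.

*Step 3: integration.* Steps 1 and 2 show that $Z$ is tight under each $\mathbb P_s$. With (A5), they also show that for every fixed $L$,
$$\partial_sf_s=(Z-s\Delta^2)f_s+o(1)\quad\text{in }L^1(\{|Z|\le L\}).$$
Solving this linear equation gives
$$f_s=f_0\exp(sZ-s^2\Delta^2/2)+o(1)\quad\text{in }L^1(\{|Z|\le L\}).$$
The case $s=1$ is the expansion of the likelihood ratio.

Let $Z_\infty$ be any subsequential limit in law of $Z$ under $\mathbb P_0$. Integrate the last display and let $L\to\infty$. Tightness under $\mathbb P_s$ gives $\mathbb Ee^{sZ_\infty}=e^{s^2\Delta^2/2}$ for $s\in[0,1]$. Hence $Z_\infty\sim\mathcal N(0,\Delta^2)$. The total variation distance tends to $1-\mathbb E\min(1,e^{Z_\infty-\Delta^2/2})=2\Phi(\Delta/2)-1$. □

### A.4 The minimax error

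**Proof of Theorem 4.** Chebyshev's inequality gives $\deg(U)=\mathbb E\deg(U)+o_p(d)$.

*Part 1.* Since $T_k\le T_J$ for $k\le J$, Theorem 1 yields
$$\widehat{\deg}=\frac1n\sum_{i\in U}\sum_{j\ne i}P_J(w_{ij}^2/b^2)+o_p(d).$$
A vacant pair contributes zero, and a link contributes a number within $\varepsilon_J$ of one.

*Part 2.* Let $\alpha^2=x_0<\dots<x_J=1$ be the points at which $1-P_J(x_k)=(-1)^k\varepsilon_J$. Let $\ell_k=\prod_{m\ne k}x_m/(x_m-x_k)$, which has sign $(-1)^k$. Lagrange interpolation gives $\sum_k\ell_kF(x_k)=F(0)$ for every polynomial $F$ of degree at most $J$. Taking $F=1$, $F=1-P_J$ and $F=x^m$, we get
$$\sum_k\ell_k=1,\qquad\sum_k|\ell_k|=1/\varepsilon_J,\qquad\sum_k\ell_kx_k^m=0\quad(1\le m\le J).$$
So the $|\ell_k|$ with even $k$ sum to $L_+=(\varepsilon_J^{-1}+1)/2$, and those with odd $k$ sum to $L_-=(\varepsilon_J^{-1}-1)/2$.

In model 0, set $|w_{ij}|=b\sqrt{x_k}$ with probability $p_{ij}|\ell_k|/L_+$ for each even $k$, and $w_{ij}=0$ otherwise. In model 1, use the odd $k$ instead on pairs meeting $U$, and leave the other pairs unchanged. In both models give each link a fair sign.

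The link probabilities are as stated, because $L_-/L_+=(1-\varepsilon_J)/(1+\varepsilon_J)$. Both models are admissible with $\mu=0$. In both, $v_i$ is a fixed multiple of $b^2\sum_jp_{ij}$, which gives the claim about Assumption 2.

The moments of the two models agree through order $2J+1$. Since $T\ll T_{J+1}$, Theorem 2 with $r=2J+2$ gives $\mathrm{TV}(\mathbb P_0,\mathbb P_1)\to0$. For $\varepsilon<\varepsilon_J$ we have $(1+\varepsilon)L_-<(1-\varepsilon)L_+$. Outside events of vanishing probability, the estimates with relative error at most $\varepsilon$ in the two models therefore lie in two disjoint deterministic intervals. The claim follows. □

**Proof of Corollary 1.**

*Part 1.* If the lower limit is nonnegative, then $T\gg T_J$ for every $J$. Run Algorithm 1 with $P_J^2$ in place of $P_J$. This polynomial has no constant or linear term, so $\hat M_2$ and Assumption 2 are not needed. The relative error is at most $3\varepsilon_J+o_p(1)$. The remainders are uniform over models, so letting $J\to\infty$ slowly gives a consistent estimator. If the lower limit is negative, then $T\ll T_{J+1}$ along a subsequence for some $J$, and Theorem 4(2) applies.

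*Part 2.* With probability tending to one, $M_2\ge cdb^2$ and $M_4\ge M_2^2/\deg(U)\ge cdb^4$ for some $c>0$. Theorem 1 then gives consistency.

For the converse, let all pairs have link probability $p$ and strengths $\pm b/\sqrt2$, with fair signs. In a second model, give the pairs meeting $U$ link probability $p/2$ and strengths $\pm b$. The moments agree through order three, so Theorem 2 gives $\mathrm{TV}\to0$ when $T\ll T_2$. The average degrees differ by a factor of two. □
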